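\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Finite-Time Reliability\\ of a Real-time DoS Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Sun, Lu, Ho and Li on denial-of-service (DoS) estimation: after a finite time, their estimator outputs valid bounds on the duration and frequency of the attack. The proof uses one elementary inequality for each of the two metrics and one threshold argument common to both. It assumes only that the attack has some \textit{duration-bound} below one and some finite \textit{frequency-bound}. The original requirement that the attack lengths be uniformly bounded is therefore removed. Under the same two assumptions, we also obtain explicit offsets with which the estimated bounds eventually hold.
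\end{abstract}

\section{Introduction}
A \textit{denial-of-service} (DoS) attack interrupts the communication on which a networked controller depends. De Persis and Tesi \cite{DT} described such attacks by two rates, the fraction of time that is blocked and the number of launches per unit time. Upper bounds on these rates suffice for many control designs, but a defender facing a new attacker has to learn them from observation.

Sun, Lu, Ho and Li \cite{SLHL} proposed a \textit{DoS estimator} for this purpose. It records the two empirical rates at each attack, enlarges them by a safety margin, and keeps the largest values seen so far. Their main result \cite[Theorem~1]{SLHL} states that both outputs are valid bounds after a finite time, unless the attack falls into one of three \textit{edge cases}. Their designs for consensus and impulsive stabilization rest on this result.

The proof in \cite[Appendices~A and~B]{SLHL} has three stages. It first identifies the sharp bounds with limits superior in continuous time. It then transfers these limits to the recorded data by means of auxiliary step functions. Finally, it extracts convergent subsequences and argues by contradiction. Duration and frequency are handled in turn, and finite attack sequences form a separate case.

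The core idea of the present paper is that the asymptotic behavior of the data need not be determined. The estimator never forgets, so one sufficiently large record is enough. Such a record must occur, because \textit{a number that no record exceeds is itself a valid bound}. We apply this fact to a threshold that lies below the sharp bound, but so close to it that the safety margin covers the gap.

To our knowledge, the proof in \cite{SLHL} is the only earlier one. The closest later work is \cite{SHL}, which keeps all three exclusions and studies a different estimator, with neither a margin nor a running maximum. That estimator is shown to converge to the sharp bounds for infinite attack sequences under further uniformity assumptions. One ingredient of our argument has clear precedents. The observation that the empirical rates peak at the recording instants appears in the proof of \cite[Lemma~2]{SLHL}, and our \textit{Lemma~\ref{lem:records}} is a non-asymptotic form of it. Expressing a cumulative traffic constraint through arrival instants alone is also standard in network calculus; see \cite[Theorem~1]{LB}. No result of these works is used in our proofs.

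The contributions are in two aspects. First, we prove \cite[Theorem~1]{SLHL} for the same estimator and the full range of its parameters, with no limit superior, subsequence or auxiliary step function. The complete argument consists of the proofs of \textit{Lemma~\ref{lem:records}} and \textit{Theorem~\ref{thm:main}}. It needs only a \textit{duration-bound} below one and a finite \textit{frequency-bound}, so the third \textit{edge case} need not be excluded. Second, under these same assumptions, the lemma yields explicit offsets for the estimated bounds (\textit{Theorem~\ref{thm:offsets}}). This second result is not needed for the first.

Throughout, $\lvert\Omega\rvert$ is the Lebesgue measure of a set $\Omega\subseteq\mathbb{R}$, and $\operatorname{card}(\Omega)$ is its number of elements.

\section{DoS estimation}
\subsection{Problem formulation}
We work in the setting of \cite{SLHL}. A \textit{DoS sequence} $\xi$ is a finite (possibly empty) or infinite sequence of attacks. The $n$-th attack is launched at $h_n\geqslant 0$, has length $\tau_n\geqslant 0$, and occupies
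\begin{align*}
H_n\coloneqq\{h_n\}\cup[h_n,e_n),\qquad e_n\coloneqq h_n+\tau_n,
\end{align*}
where $h_{n+1}>e_n$. Indices always range over the attacks that actually occur. The blocked part of $[0,t]$ and the number of launches in $[0,t]$ are
\begin{align*}
\Xi(0,t)&\coloneqq[0,t]\cap\bigcup_n H_n,\\
n_\xi(0,t)&\coloneqq\operatorname{card}\{n\mid h_n\leqslant t\}.
\end{align*}

\begin{definition}\label{def:duration}
\textit{(\cite{DT,SLHL} DoS duration)} A number $b\in[0,1]$ is a \textit{duration-bound} of $\xi$ if, for some finite $\kappa>0$,
\begin{align*}
\lvert\Xi(0,t)\rvert\leqslant\kappa+bt,\quad\forall\,t\geqslant0.
\end{align*}
The set of these numbers, which contains $1$, is denoted by $\mathcal{D}(\xi)$.
\end{definition}

\begin{definition}\label{def:frequency}
\textit{(\cite{DT,SLHL} DoS frequency)} A number $b\in[0,+\infty)$ is a \textit{frequency-bound} of $\xi$ if, for some positive integer $\Lambda$,
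\begin{align*}
n_\xi(0,t)\leqslant\Lambda+bt,\quad\forall\,t\geqslant0.
\end{align*}
The set of these numbers is denoted by $\mathcal{F}(\xi)$. If there are none, we put $\mathcal{F}(\xi)=\{+\infty\}$.
\end{definition}

We call $\kappa$ and $\Lambda$ \textit{offsets}. As in \cite{SLHL}, both definitions concern intervals that start at time $0$. The estimation task is the following.

\begin{problem}\label{prob}
\textit{(\cite{SLHL} Real-time DoS estimation)} From the attack history on $[0,t]$, compute $\hat B_d(t)$ and $\hat B_f(t)$ so that $\hat B_d(t)\in\mathcal{D}(\xi)$ and $\hat B_f(t)\in\mathcal{F}(\xi)$ for all sufficiently large $t$.
\end{problem}

The \textit{edge cases} excluded in \cite[Definition~3]{SLHL} are i)~$\inf\mathcal{D}(\xi)=1$, ii)~$\inf\mathcal{F}(\xi)=+\infty$, and iii)~$\sup_n\tau_n=+\infty$. We exclude only the first two.

\begin{assumption}\label{ass}
$\inf\mathcal{D}(\xi)<1$ and $\inf\mathcal{F}(\xi)<+\infty$.
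\end{assumption}

Under this assumption, every $n_\xi(0,t)$ is finite by \textit{Definition~\ref{def:frequency}}. Every $\tau_n$ is finite as well, since an endless attack would give $\lvert\Xi(0,t)\rvert\geqslant t-h_n$ and hence $\mathcal{D}(\xi)=\{1\}$.

\subsection{Solution to \textit{Problem \ref{prob}}: A threshold argument}
Fix an integer $\ell\geqslant2$ and constants $\epsilon_0,\theta\in(0,1)$. For $i\geqslant\ell$ we have $h_i>0$, and the $i$-th attack provides the \textit{records}
\begin{align*}
B_d(i)\coloneqq\frac{\lvert\Xi(0,e_i)\rvert}{e_i},\qquad
B_f(i)\coloneqq\frac{i}{h_i}.
\end{align*}
The safety margins are given by the increasing functions
\begin{align*}
g_d(x)\coloneqq\theta x+1-\theta,\qquad g_f(x)\coloneqq x/\theta.
\end{align*}
In this notation, the \textit{DoS estimator} of \cite[(9)--(10)]{SLHL} is
\begin{align}
\hat B_d(t)&\coloneqq\max\big\{\epsilon_0,\ g_d(B_d(i))\ \big|\ i\geqslant\ell,\ e_i\leqslant t\big\},\label{eq:Bd}\\
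\hat B_f(t)&\coloneqq\max\big\{\epsilon_0,\ g_f(B_f(i))\ \big|\ i\geqslant\ell,\ h_i\leqslant t\big\},\label{eq:Bf}
\end{align}
where each maximum equals $\epsilon_0$ until a record is available. Under \textit{Assumption~\ref{ass}}, the maxima have finitely many terms, so $\hat B_d(t)\leqslant1$ and $\hat B_f(t)<+\infty$.

The following lemma says that a number which no record exceeds is a valid bound. We write $\kappa_0\coloneqq\sum_{i<\ell}\tau_i$.

\begin{lemma}\label{lem:records}
Suppose that every $\tau_n$ and every $n_\xi(0,t)$ is finite.
\begin{itemize}
\item[a)] If $b\in[0,1]$ and $B_d(i)\leqslant b$ for all $i\geqslant\ell$, then $\lvert\Xi(0,t)\rvert\leqslant\kappa_0+bt$ for all $t\geqslant0$, so $b\in\mathcal{D}(\xi)$.
\item[b)] If $b\in[0,+\infty)$ and $B_f(i)\leqslant b$ for all $i\geqslant\ell$, then $n_\xi(0,t)\leqslant\ell-1+bt$ for all $t\geqslant0$, so $b\in\mathcal{F}(\xi)$.
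\end{itemize}
\end{lemma}
\begin{IEEEproof}
Fix $t$ and put $n\coloneqq n_\xi(0,t)$. If $n<\ell$, both inequalities hold with the offsets alone, so let $n\geqslant\ell$. In b), we have $n\leqslant bh_n\leqslant bt$. In a), let $u\coloneqq\max\{e_n-t,0\}$ be the time for which the $n$-th attack still has to run. Since $b\leqslant1$ and $e_n-u\leqslant t$,
\begin{align*}
\lvert\Xi(0,t)\rvert=\lvert\Xi(0,e_n)\rvert-u\leqslant be_n-bu\leqslant bt.
\end{align*}
\end{IEEEproof}

We can now prove the main result. Its hypothesis is weaker than that of \cite[Theorem~1]{SLHL}, and its conclusion is the same.

\begin{theorem}\label{thm:main}
Under \textit{Assumption~\ref{ass}}, the estimator (\ref{eq:Bd})--(\ref{eq:Bf}) admits a finite $T\geqslant0$ such that $\hat B_d(t)\in\mathcal{D}(\xi)$ and $\hat B_f(t)\in\mathcal{F}(\xi)$ for all $t\geqslant T$.
\end{theorem}
\begin{IEEEproof}
Let $(\mathcal{S},B,g,\hat B)$ stand for either $(\mathcal{D}(\xi),B_d,g_d,\hat B_d)$ or $(\mathcal{F}(\xi),B_f,g_f,\hat B_f)$, and put $r\coloneqq\inf\mathcal{S}$. If $\hat B(t)>r$, then $\hat B(t)$ exceeds some element of $\mathcal{S}$, and so belongs to $\mathcal{S}$ with the same offset. It therefore suffices to show that $\hat B(t)>r$ for all large $t$.

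If $r=0$, this follows from $\hat B(t)\geqslant\epsilon_0$. If $r>0$, then \textit{Assumption~\ref{ass}} and $\theta<1$ give $g(r)>r$. By continuity, there is a $b\in(0,r)$ with $g(b)>r$. Since $b\notin\mathcal{S}$, \textit{Lemma~\ref{lem:records}} provides an $i\geqslant\ell$ with $B(i)>b$. Hence
\begin{align*}
\hat B(t)\geqslant g(B(i))>g(b)>r,\quad\forall\,t\geqslant e_i.
\end{align*}
Take $T$ to be the later of the times obtained for the two metrics.
\end{IEEEproof}

\begin{remark}
The proof asks for one record above $b$, whereas \cite{SLHL} finds infinitely many records converging to $r$. This is why Lemmas~1 and~2 of \cite{SLHL} can be dispensed with. It is also why finite sequences, including those with fewer than $\ell$ attacks, need no separate treatment.
\end{remark}

\begin{remark}
Neither half of \textit{Assumption~\ref{ass}} can be dropped, as already noted in \cite[Remark~4]{SLHL}. Since the interval $(e_1,h_2)$ is free of attacks,
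\begin{align}\label{eq:below1}
B_d(i)<1,\quad\forall\,i\geqslant\ell.
\end{align}
Thus $\hat B_d(t)<1$ and $\hat B_f(t)<+\infty$ whenever $n_\xi(0,t)$ is finite, which is the range of $t$ on which \cite{SLHL} defines the estimator. But $\mathcal{D}(\xi)=\{1\}$ in \textit{edge case} i), and $\mathcal{F}(\xi)=\{+\infty\}$ in \textit{edge case} ii). \textit{Assumption~\ref{ass}} therefore describes exactly the attacks for which this estimator solves \textit{Problem~\ref{prob}}.
\end{remark}

\subsection{Offsets for a reliable estimation}
\textit{Theorem~\ref{thm:main}} does not specify $\kappa$ or $\Lambda$, and their estimation was left aside in \cite[Remark~1]{SLHL}. Comparing the estimates with the supremum of the records, in place of $r$, makes the offsets of \textit{Lemma~\ref{lem:records}} available.

\begin{theorem}\label{thm:offsets}
Under \textit{Assumption~\ref{ass}}, the estimator (\ref{eq:Bd})--(\ref{eq:Bf}) has the following properties.
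\begin{enumerate}
\item $\sup_{t\geqslant0}\hat B_d(t)<1$ and $\sup_{t\geqslant0}\hat B_f(t)<+\infty$.
\item There is a finite $T'\geqslant0$ such that, for all $t\geqslant T'$ and all $s\geqslant0$,
\begin{align*}
\lvert\Xi(0,s)\rvert&\leqslant\kappa_0+\hat B_d(t)\,s,\\
n_\xi(0,s)&\leqslant\ell-1+\hat B_f(t)\,s.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
The control applications in \cite[Appendices~C and~D]{SLHL} invoke Lemma~2 of that paper directly only to obtain statement 1), which keeps the sampling and control intervals away from zero. Hence they do not need the two limit lemmas either. In statement 2), the offsets depend only on $\ell$ and the first $\ell-1$ attacks. The time $T'$, like $T$, depends on the attacker and is in general unknown to the defender.
\end{remark}

\section{An illustrative example}
The following attack is covered by \textit{Theorem~\ref{thm:main}} but not by \cite[Theorem~1]{SLHL}.

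\begin{example}
Let $h_n=n^2$ and $\tau_n=n$ for all $n\geqslant1$. The lengths are unbounded, so this is \textit{edge case} iii). We have $e_n=n(n+1)<h_{n+1}$ and $\lvert\Xi(0,e_n)\rvert=e_n/2$. By \textit{Lemma~\ref{lem:records}}, $1/2$ is a \textit{duration-bound}, and no smaller number is one because $e_n\to+\infty$. Also, $n_\xi(0,t)=\lfloor\sqrt t\rfloor$, so every positive number is a \textit{frequency-bound}. Thus \textit{Assumption~\ref{ass}} holds, with $\inf\mathcal{D}(\xi)=1/2$ and $\inf\mathcal{F}(\xi)=0$. For $t\geqslant\ell(\ell+1)$, the estimator returns
\begin{align*}
\hat B_d(t)&=\max\{\epsilon_0,\,1-\theta/2\}>1/2,\\
\hat B_f(t)&=\max\{\epsilon_0,\,1/(\theta\ell)\}>0,
\end{align*}
and both values are valid bounds.
\end{example}

\section{Conclusion}
This paper has given a direct proof that the \textit{DoS estimator} of \cite{SLHL} becomes reliable in finite time against every attack with a \textit{duration-bound} below one and a finite \textit{frequency-bound}. Some record must exceed any threshold below the sharp bound, and for a suitable threshold the safety margin turns that record into a permanently valid estimate.

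The argument assumes that launches and attack lengths are observed exactly. Extending it to imperfect detection, a direction raised in \cite{SLHL}, is left for future work.

\appendix[Proof of Theorem \ref{thm:offsets}]
If $\xi$ has fewer than $\ell$ attacks, both estimates equal $\epsilon_0$ at all times, and \textit{Lemma~\ref{lem:records}} with $b=\epsilon_0$ gives the result. Otherwise, put
\begin{align*}
\rho_d\coloneqq\sup_{i\geqslant\ell}B_d(i),\qquad
\rho_f\coloneqq\sup_{i\geqslant\ell}B_f(i)>0.
\end{align*}
By \textit{Assumption~\ref{ass}}, there are a \textit{duration-bound} $p<1$ and a finite \textit{frequency-bound} $q$, with offsets $\kappa$ and $\Lambda$. For $i\geqslant\ell$, the definitions give
\begin{align*}
B_d(i)\leqslant p+\kappa/e_i,\qquad B_f(i)\leqslant q+\Lambda/h_\ell.
\end{align*}
The second inequality shows that $\rho_f<+\infty$. Only finitely many $e_i$ lie in any bounded interval, so the first shows that $B_d(i)\leqslant(1+p)/2$ for all but finitely many $i$. Together with (\ref{eq:below1}), this yields $\rho_d<1$.

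Now let $(\rho,B,g,\hat B)$ refer to either metric. We have $\hat B(t)\leqslant\max\{\epsilon_0,g(\rho)\}$ for all $t$, which proves 1). Moreover,
\begin{align*}
\sup_{i\geqslant\ell}g(B(i))=g(\rho)>\rho,
\end{align*}
so $g(B(j))>\rho$ for some $j\geqslant\ell$. For each $t\geqslant e_j$, the number $\hat B(t)$ therefore exceeds every record, past or future. \textit{Lemma~\ref{lem:records}} with $b=\hat B(t)$ gives the corresponding inequality in 2). Taking $T'$ to be the later of the two times $e_j$ completes the proof.

\end{document}
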